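\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\dkl}{D^{KL}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sfA}{\mathsf{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Boosting Variational Inference without Curvature:\\ Tight Polynomial Rates for Frank--Wolfe}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boosting variational inference builds a mixture approximation of a posterior with the Frank--Wolfe algorithm. For Gaussian components of width at least $\sigma$ on a domain of diameter $D$ in $\R^d$, Locatello, Khanna, Ghosh and R\"atsch bounded the optimization error after $T$ iterations by roughly $e^{\rho^2/2}/T$, where $\rho=D/\sigma$. Later explicit bounds are also exponential in $\rho$. We prove that the same algorithm has error $O_d((\rho^d+\rho^2\log\rho)/T)$, with or without truncation, and whether or not the posterior is a mixture. For $d\geq3$ we prove a matching lower bound over an exponentially long range of $T$. The upper bound follows from a theorem for general component families, in which the curvature constant is replaced by a quantity that depends only logarithmically on density ratios. In high dimension, for Gaussians of fixed variance with means in a ball, the theorem shows that the number of iterations grows at the Shannon capacity of the Gaussian channel. No method achieves a smaller exponent for the number of components.
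\end{abstract}

\section{Introduction}

A single Gaussian is often a poor approximation of a Bayesian posterior. Boosting variational inference~\cite{guo,miller} improves on it by adding mixture components one at a time. Each new component requires the solution of an optimization problem, so the usefulness of the method depends on how many are needed.

Locatello, Khanna, Ghosh and R\"atsch~\cite{lkgr} identified the method with the Frank--Wolfe algorithm and obtained an explicit rate. Suppose that the components take values in $[\epsilon,M]$ on a set $\sfA$ of volume $\cL(\sfA)$. Their Corollary~7 bounds the optimization error by a multiple of $M\cL(\sfA)\cdot(M/\epsilon)/T$. For truncated Gaussians this gives their main result, Theorem~8, whose constant contains the factor $\exp(\rho^2/2)$. Here $\rho$ is the diameter of the support divided by the smallest standard deviation. Components must be narrow to be expressive, and the factor already exceeds $10^{21}$ at $\rho=10$.

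A better estimate of the curvature constant cannot remove the exponential, because the curvature really is exponentially large. We show that the algorithm is much faster than its curvature suggests. A step is costly only where it multiplies the current density by a large factor, and this cannot happen often at the same point. We therefore sum the costs over time at each point before integrating over space. Our results are as follows.
\begin{itemize}
\item We prove an $O(1/T)$ rate that requires neither smoothness nor finite curvature (Theorem~\ref{thm:main}). Under the assumptions of~\cite{lkgr}, it replaces the factor $M/\epsilon$ by $1+\log(M/\epsilon)$, which is sharp.
\item For Gaussian components, the constant becomes $O_d(\rho^d+\rho^2\log\rho)$ (Theorem~\ref{thm:gauss}).
\item For $d\ge3$ and $\rho^d\le T\le e^{\rho^2/(8d)}$, the worst-case error on a cube is $\Theta_d(\rho^d/T)$ (Theorem~\ref{thm:lower}).
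\item The behavior in high dimension was left open in~\cite{lkgr}. For unit-variance Gaussians with means of norm at most $\sqrt{Pd}$, we show that $(1+P)^{d/2+o(d)}$ iterations suffice and that this many components are necessary (Theorem~\ref{thm:highdim}).
\item We obtain a polynomial constant for exact line search as well (Theorem~\ref{thm:line}).
\end{itemize}

\subsection{Related work}

The analyses that followed~\cite{lkgr} also rest on curvature, in the sense of~\cite{jaggi}. Locatello et al.~\cite{bbbvi} drop the truncation and state their rate in terms of the curvature constant. Dresdner et al.~\cite{dresdner} choose the step by backtracking and obtain a rate in terms of the average curvature estimate along the run. The closest explicit result is that of Guha, Bhattacharya and Pati~\cite{guha}. They treat untruncated Gaussians whose variances differ by a factor smaller than two, and their iteration count is exponential in the inverse bandwidth. Campbell and Li~\cite{ubvi} avoid the curvature of the KL divergence by minimizing the Hellinger distance. Huix et al.~\cite{huix}, following Li and Barron~\cite{libarron}, prove that a target which is itself a Gaussian mixture has $T$-component approximations with reverse KL error $O(\log T/T)$. Their result concerns the best mixture, not the iterates of a method with a linear oracle.

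Our proof borrows from online learning. Frank--Wolfe can be read as a game in which one player follows the leader~\cite{aw}, and telescoping sums of logarithms are standard in prediction under logarithmic loss~\cite[Chapter~9]{cbl}. Tiapkin et al.~\cite{tiapkin} use such a prediction game to maximize entropy on a finite state space. Their algorithm adds pseudo-counts, and their bound depends on the number of states and contains logarithmic factors. We analyze the unregularized iteration on a continuous space and lose no logarithm in $T$.

That capacity governs the number of components needed to imitate a mixture is known in information theory as channel resolvability~\cite{hv}. Takahashi and Watanabe~\cite{tw} attain it deterministically for discrete channels by multiplicative weights. Theorem~\ref{thm:highdim} shows that the existing boosting algorithm attains it for Gaussian components, including for targets that are not mixtures.

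Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:novelty} introduces the quantity that replaces curvature. Section~\ref{sec:fw} states the rates and the lower bounds. The proofs are in the appendix.

\paragraph{Notation.}
We write $\langle u,v\rangle=\int uv$, $x_+=\max(x,0)$ and $\log_+x=(\log x)_+$. The set of finite mixtures of elements of $\cA$ is $\conv(\cA)$. Lebesgue measure is $\cL$, and $q(E)$ is the mass that a density $q$ gives to a set $E$. The positive constants $C_d$ and $c_d$ depend only on $d$ and may change from line to line.

\section{Problem Setting}\label{sec:setting}

Let $p$ be the posterior density. Let $\cA$ be a family of probability densities, called \emph{atoms}, that are positive on a common set $\sfA\subseteq\R^d$ and vanish outside it. The case $\sfA=\R^d$ is allowed. Our only standing assumption on the target is that $\dkl(s\|p)<\infty$ for every atom $s$. Put
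\[
f(q)=\dkl(q\|p),\qquad f^\star=\inf_{q\in\conv(\cA)}f(q).
\]
The infimum need not be attained. Theorem~8 of~\cite{lkgr} assumes that $p_\sfA$, the posterior conditioned on $\sfA$, belongs to $\conv(\cA)$. In that case $f^\star=-\log p(\sfA)$.

As in~\cite{lkgr}, new components come from a linear minimization oracle (LMO) of accuracy $\delta\in(0,1]$. Given $q\in\conv(\cA)$, it returns an atom $\tilde s$ with
\begin{equation}\label{eq:lmo}
\langle q-\tilde s,\log(q/p)\rangle\ \ge\ \delta\,\sup_{s\in\cA}\langle q-s,\log(q/p)\rangle .
\end{equation}
This condition does not involve the normalizing constant of $p$. The oracle is \emph{exact} if $\delta=1$. We count oracle calls and do not address the cost of one call.

\section{The Novelty of a Family of Densities}\label{sec:novelty}

The curvature constant of $f$ is the supremum of $2\gamma^{-2}\dkl(q+\gamma(s-q)\|q)$ over $s\in\cA$, $q\in\conv(\cA)$ and $\gamma\in(0,1]$. By Fatou's lemma it is at least $\chi^2(s\|s')$ for any two atoms. For Gaussians with covariance $\sigma^2I$ and means at distance $D$, this divergence is $e^{D^2/\sigma^2}-1$. It is infinite when the variance of $s$ is at least twice that of $s'$.

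We measure instead how far an atom rises above all earlier atoms, on a logarithmic scale. In a sequence $s_1,\dots,s_T$ of atoms, the \emph{novelty} of $s_i$, for $i\ge2$, is
\[
\nu_i=\int s_i\,\log_+\frac{s_i}{\max_{j<i}s_j}.
\]
Deleting earlier atoms can only increase it. Define
\[
\Lambda_T=1+\sup_{s_1,\dots,s_T\in\cA}\ \sum_{i=2}^T\nu_i,
\qquad
W_T=\sup_{s_1,\dots,s_T\in\cA}\ \int\max_{i\le T}s_i .
\]
Both quantities are nondecreasing in $T$, and neither depends on $p$. The second is classical. It is at most the Shtarkov integral $\int\sup_{s\in\cA}s$~\cite{shtarkov}, and $W_T/T$ is the best success probability of a code with $T$ messages for the channel whose output laws are the atoms (see, e.g.,~\cite{bf}).

\begin{lemma}\label{lem:novelty}
For all $T\ge2$ and $\ell\ge0$,
\[
W_T\ \le\ \Lambda_T\ \le\ (1+\ell)\,W_T+T\sup_{s,s'\in\cA}\int s\,\Big(\log\frac{s}{s'}-\ell\Big)_+ .
\]
Every sequence of atoms, with $m=\max_i s_i$, satisfies
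\begin{equation}\label{eq:cell}
\sum_{i\ge2}\nu_i\le\int m\log(m/s_1).
\end{equation}
Finally, $\dkl(u\|q)\le\Lambda_2$ for all $u,q\in\conv(\cA)$.
\end{lemma}

\section{Functional Frank--Wolfe without Curvature}\label{sec:fw}

We study Algorithm~\ref{alg:fw} and write $\eps_t=f(q^t)-f^\star$. With an exact oracle, the fixed step gives Variant~0 of Algorithm~1 in~\cite{lkgr}. For $\delta<1$ we use the step $2/(\delta t+2)$ of~\cite{bbbvi}. All statements before Section~\ref{sec:line} refer to the fixed step.

\begin{algorithm}[h]
\caption{Frank--Wolfe for boosting variational inference~\cite{guo,lkgr,bbbvi}}\label{alg:fw}
\begin{algorithmic}[1]
\STATE Choose $q^0\in\conv(\cA)$
\FOR{$t=0,\dots,T-1$}
\STATE Obtain $s^t$ from the oracle~\eqref{eq:lmo} at $q^t$
\STATE Fixed step: $\gamma_t=2/(\delta t+2)$. \quad Line search: $\gamma_t\in\argmin_{\gamma\in[0,1]}f((1-\gamma)q^t+\gamma s^t)$
\STATE $q^{t+1}=(1-\gamma_t)q^t+\gamma_ts^t$
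\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every family $\cA$, every target $p$ and every $T\ge2$,
\[
\eps_T\ \le\ \frac{140\,\Lambda_T}{\delta^2\,T}+\frac{8(1-\delta)\,\eps_0}{\delta^2\,T^2}.
\]
\end{theorem}

Taking $\ell=\log(M/\epsilon)$ in Lemma~\ref{lem:novelty} gives the following bound under assumptions A1 and A2 of~\cite{lkgr}.

\begin{corollary}\label{cor:bounded}
If $\epsilon\le s\le M$ on $\sfA$ for every atom, then for $T\geq2$,
\[
\eps_T\le\frac{140\,M\cL(\sfA)\,\big(1+\log(M/\epsilon)\big)}{\delta^2T}+\frac{8(1-\delta)\eps_0}{\delta^2T^2}.
\]
\end{corollary}

\begin{proposition}\label{prop:sharp}
Let $n\ge3$ be an integer and $0<\epsilon\le n^{-4}$. There is an instance of Corollary~\ref{cor:bounded} with $M=1$, $\cL(\sfA)=n$ and an exact oracle such that, at $T=n$,
\[
\eps_T\ge\frac{M\cL(\sfA)}{T}\Big(\frac18\log\frac M\epsilon-1\Big).
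\]
\end{proposition}

\paragraph{Discussion.}
Since $1+\log x\le x$, Corollary~\ref{cor:bounded} is never worse than Corollary~7 of~\cite{lkgr}, apart from the absolute constant, which we have not optimized. By Proposition~\ref{prop:sharp}, the product of $M\cL(\sfA)$ and the logarithm is needed in any $1/T$ bound for this algorithm.

\medskip
We now turn to Gaussian atoms. For $\mu\in\sfA$ and a width $\tau>0$, let
\[
s_{\mu,\tau}(z)=\frac{e^{-|z-\mu|^2/(2\tau^2)}}{Z(\mu,\tau)}\,\mathbf 1_\sfA(z),
\qquad Z(\mu,\tau)=\int_\sfA e^{-|z-\mu|^2/(2\tau^2)}\,dz .
\]

\begin{theorem}\label{thm:gauss}
Let $\sfA\subseteq\R^d$ be closed and convex with nonempty interior, and let $\rho=D/\sigma\ge2$. Let $\cA$ consist of densities $s_{\mu,\tau}$ with $\tau\ge\sigma$ whose means lie in a subset of $\sfA$ of diameter at most $D$. If $\diam(\sfA)>D$, assume also that $\tau\le D$. Then $\Lambda_T\le C_d(\rho^d+\rho^2\log\rho)$ for all $T$. Consequently, for every target and every $T\ge2$,
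\[
\dkl(q^T\|p)\ \le\ f^\star+\frac{C_d\,(\rho^d+\rho^2\log\rho)}{\delta^2T}+\frac{8(1-\delta)\eps_0}{\delta^2T^2}.
\]
\end{theorem}

\paragraph{Discussion.}
For compact $\sfA$ and $D=\diam(\sfA)$, this is the setting of Theorem~8 of~\cite{lkgr}. The factor $e^{\rho^2/2}$ has become a polynomial, and the hypothesis $p_\sfA\in\conv(\cA)$ is not needed. Convexity lets us remove the dependence on truncation probabilities as well. For an arbitrary compact $\sfA$ of diameter $D$, let $K=\inf_{\mu\in\sfA}\Pr(\cN(\mu,\sigma^2I)\in\sfA)$. Then $s\le K^{-1}(2\pi\sigma^2)^{-d/2}$ and $s\le e^{\rho^2}s'$ for all atoms. Lemma~\ref{lem:novelty} gives $\Lambda_T\le(1+\rho^2)\cL(\sfA)K^{-1}(2\pi\sigma^2)^{-d/2}$, so the exponential factor disappears here too.

For $\sfA=\R^d$, Theorem~\ref{thm:gauss} covers families of infinite curvature. It also covers the family of~\cite{guha}, where $\sigma$ is of order $n^{-1/2}$ for $n$ observations. Corollary~2 of that paper asks for $\exp(\sqrt n)$ iterations to make the optimization error bounded. With an exact oracle, $O(n^{d/2}+n\log n)$ iterations are enough. (The oracle in~\cite{guha} may make an additive error proportional to the curvature, which we do not allow.)

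\medskip
The power $\rho^d$ is the correct one.

\begin{theorem}\label{thm:lower}
Let $\sfA$ be a cube of diameter $D$ and $\cA=\{s_{\mu,\tau}:\mu\in\sfA,\ \sigma\le\tau\le\sigma_{\max}\}$, where $\sigma\le\sigma_{\max}<\infty$. Suppose that $\rho=D/\sigma$ exceeds a threshold depending only on $d$.
\begin{enumerate}
\item[(a)] There is $p\in\conv(\cA)$ such that $\dkl(q\|p)\ge1/4$ for every mixture $q$ of at most $c_d\rho^d$ atoms.
\item[(b)] Let $d\ge3$ and $1\le T\le e^{\rho^2/(8d)}$. There is $p\in\conv(\cA)$ such that every run of Algorithm~\ref{alg:fw} with an exact oracle has $\dkl(q^T\|p)\ge c_d\min(1,\rho^d/T)$.
\end{enumerate}
\end{theorem}

\paragraph{Discussion.}
By (a), no method that adds one atom per iteration has a guarantee $B/T$ with $B=o(\rho^d)$. By (b), for $d\geq3$ the worst-case error of Algorithm~\ref{alg:fw} is $\Theta_d(\rho^d/T)$ throughout $\rho^d\le T\le e^{\rho^2/(8d)}$. Part (b) is specific to this algorithm, and methods that reoptimize the weights may be faster once $T\gg\rho^d$.

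The polynomial constant also changes the rate in $T$ for targets that are not mixtures, where $\sigma$ must shrink as $T$ grows. A bound of order $e^{\rho^2/2}/T$ forces $\sigma$ to be at least of order $(\log T)^{-1/2}$. Theorem~\ref{thm:gauss} permits a power of $T$.

\begin{corollary}\label{cor:lipschitz}
Let $d\ge3$, and let $p$ be a density on $\sfA=[0,1]^d$ with $\log p$ Lipschitz. Run $T$ iterations with an exact oracle over $\{s_{\mu,\sigma}:\mu\in\sfA\}$, where $\sigma=T^{-1/(d+1)}$. Then $\dkl(q^T\|p)=O(T^{-1/(d+1)})$.
\end{corollary}

\subsection{High Dimension}

The constant $C_d$ makes Theorem~\ref{thm:gauss} a fixed-dimension result. Theorem~\ref{thm:main} has no hidden dependence on $d$, and it gives the exact growth exponent for the following family.

\begin{theorem}\label{thm:highdim}
Let $P>0$, $\cA=\{\cN(\mu,I_d):|\mu|^2\le Pd\}$ and $\Gamma=\frac d2\log(1+P)$.
\begin{enumerate}
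\item[(a)] With an exact oracle, for every target, every $x\ge1$ and every $T\ge\exp(\Gamma+4\sqrt{\Gamma x}+x)$,
\[
\eps_T\le560\,(1+4Pd+x)\,e^{-x}.
\]
\item[(b)] For $p=\cN(0,(1+P)I_d)$, every $q\in\conv(\cA)$ with $f(q)\le f^\star+1$ has at least $\exp(\Gamma-\sqrt{2d}-2)$ components.
\end{enumerate}
\end{theorem}

\paragraph{Discussion.}
Fix $P$ and take $x=3\log d$. The error tends to zero after $\exp(\Gamma+O(\sqrt{d\log d}))$ iterations, while $\exp(\Gamma-O(\sqrt d))$ components are necessary for any method. The curvature of this family is at least $e^{4Pd}-1$, and $4P>\frac12\log(1+P)$ for every $P>0$. The curvature bound therefore never has the right exponent.

\subsection{Line Search}\label{sec:line}

In a curvature analysis, line search inherits the bound for the fixed step. Our argument depends on the whole trajectory, so line search needs its own proof.

\begin{theorem}\label{thm:line}
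Suppose that $s\le e^\ell s'$ for all $s,s'\in\cA$. With line search, for every target and every $T\ge1$,
\[
\eps_T\le\frac{\ell(\ell+3)\,W_T}{\delta^2T}+\frac{\eps_0}{\delta T}.
\]
\end{theorem}

In Theorem~\ref{thm:gauss} with $D=\diam(\sfA)$, we may take $\ell=\rho^2$ and use $W_T\le\Lambda_T$. The constant is again polynomial in $\rho$.

\section{Conclusion}

The exponential constants in the theory of boosting variational inference come from the curvature analysis and are not attained by the algorithm. For Gaussian components, the fixed-step iteration has the optimal constant $\rho^d$ in each dimension $d\ge3$, and the optimal exponent for a ball of means as $d$ grows. We have not determined the sharp constant for $d\le2$ or for line search. Our arguments also do not cover the corrective variants of~\cite{lkgr} or their step size computed from the global curvature.

\appendix

\section{Proof of Lemma~\ref{lem:novelty}}

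Let $m_i=\max_{j\le i}s_j$ and $x_i=\log(m_i/m_{i-1})\ge0$. Wherever $x_i>0$, we have $m_i=s_i$ and $x_i\le\log(s_i/s_1)$. Hence $\nu_i=\int m_ix_i$. Bounding $m_i$ by $m$ and telescoping gives~\eqref{eq:cell}.

For $x\ge0$,
\[
1-e^{-x}\le x\le(1+\ell)(1-e^{-x})+(x-\ell)_+ .
\]
The second inequality follows from $y\le(1+y)(1-e^{-y})$ at $y=\min(x,\ell)$. Put $x=x_i$, multiply by $m_i$, integrate and sum over $i$. Since $m_i(1-e^{-x_i})=m_i-m_{i-1}$, we get
\[
\int m-1\ \le\ \sum_{i\geq2}\nu_i\ \le\ (1+\ell)\Big(\int m-1\Big)+\sum_{i\geq2}\int s_i\big(\log(s_i/s_1)-\ell\big)_+ .
\]
This proves the bounds on $\Lambda_T$. Finally, $\dkl(s\|s')\le\int s\log_+(s/s')\le\Lambda_2$ for atoms, and joint convexity extends the bound to mixtures. \qed

\section{Proofs of the Main Results}

Write $\kl(a,b)=a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$, so that $\dkl(u\|q)=\int\kl(u,q)$.

We first record two facts that hold for either step rule. We may assume $\Lambda_2<\infty$. Then, for $u,q,q'\in\conv(\cA)$, the functions $\log(q/q')$ and $\log(q/p)$ are integrable against $u$, by Lemma~\ref{lem:novelty} and the standing assumption. Set
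\[
g_t=\langle q^t-s^t,\log(q^t/p)\rangle,\qquad r_t=\langle s^t,\log(q^{t+1}/q^t)\rangle .
\]
We have $\langle u,\log(q^t/p)\rangle=f(u)-\dkl(u\|q^t)$. The oracle condition therefore gives
\begin{equation}\label{eq:gap}
g_t\ge\delta\big(f(q^t)-f(u)+\dkl(u\|q^t)\big)\quad\text{for all }u\in\conv(\cA).
\end{equation}
In particular $g_t\ge\delta\eps_t$. The same identity with $u=q^{t+1}$ gives
\begin{equation}\label{eq:step}
f(q^{t+1})=f(q^t)-\gamma_tg_t+\dkl(q^{t+1}\|q^t)\le f(q^t)-\gamma_tg_t+\gamma_tr_t ,
\end{equation}
where the inequality uses $\langle q^t,\log(q^{t+1}/q^t)\rangle\le0$.

\subsection{Proof of Theorem~\ref{thm:main}}

Put $\kappa=2/\delta\ge2$, so that $\gamma_t=\kappa/(t+\kappa)$. Let
\[
n=T+\kappa-1\ge3,\qquad m=\max_{0\le t<T}s^t,\qquad W=\int m\le\Lambda_T .
\]

\emph{Step 1: comparison with the last iterate.}
Let $K_t=\dkl(q^T\|q^t)$ and $h_t=\eps_t-\eps_T/2$. Averaging $g_t\ge\delta\eps_t$ with~\eqref{eq:gap} for $u=q^T$ gives $g_t\ge\delta(h_t+K_t/2)$. By~\eqref{eq:step},
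\[
h_{t+1}\le(1-\delta\gamma_t)h_t-\tfrac12\delta\gamma_tK_t+\gamma_tr_t .
\]
Let $A_t=(t+\kappa-1)(t+\kappa-2)$ and $a_t=\kappa(t+\kappa-1)$. Then $A_{t+1}(1-\delta\gamma_t)=A_t$ and $A_{t+1}\gamma_t=a_t$. Multiply by $A_{t+1}$ and sum over $0\le t<T$. Since $q^1=s^0$, we have $r_0=\dkl(s^0\|q^0)\le\Lambda_T$, and so
\begin{equation}\label{eq:sum}
\tfrac12n(n-1)\,\eps_T\le A_0\eps_0+\kappa^2\Lambda_T+\sum_{t=1}^{T-1}\big(a_tr_t-(t+\kappa-1)K_t\big).
\end{equation}
We split $r_t$ at the level $\theta m$, where $\theta=\gamma_{T-1}/e=\kappa/(en)$. With
\[
y_t=\log\max(q^t,\theta m),\qquad x_t=\log\min(q^t,\theta m),
\]
we have $r_t=\langle s^t,y_{t+1}-y_t\rangle+\langle s^t,x_{t+1}-x_t\rangle$.

\emph{Step 2: growth above the level.}
For $t\ge1$ let $c_t=-\log(1-\gamma_t)=\log(1+\kappa/t)$. Since $q^{t+1}\ge e^{-c_t}q^t$, the function $y_{t+1}-y_t+c_t$ is nonnegative. As $s^t\le m$,
\begin{equation}\label{eq:envelope}
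\langle s^t,y_{t+1}-y_t\rangle\le\langle m,y_{t+1}-y_t\rangle+c_tW .
\end{equation}
Using $tc_t\le\kappa$, $c_t\le\sqrt{\kappa/t}$ and $2\sqrt{\kappa(T-1)}\le n$, we find
\begin{equation}\label{eq:decay}
\sum_{t=1}^{T-1}a_tc_t\le\kappa^2(T-1)+2\kappa(\kappa-1)\sqrt{\kappa(T-1)}\le2\kappa^2n .
\end{equation}
Summation by parts gives
\[
\sum_{t=1}^{T-1}a_t(y_{t+1}-y_t)=\sum_{t=1}^{T-1}b_t(y_T-y_t),\qquad b_1=\kappa^2,\quad b_t=\kappa\ \ (t\ge2).
\]
For every $\lambda\ge\theta$, we claim that pointwise
\begin{equation}\label{eq:pointwise}
m\,(y_T-y_t)\le m\big(1+\log(\lambda/\theta)\big)+\lambda^{-1}\kl(q^T,q^t).
\end{equation}
If $q^T\le\lambda m$, then $y_T-y_t\le\log(\lambda/\theta)$. Otherwise $y_T=\log q^T$, and
\[
y_T-y_t\le\log\frac{q^T}{q^t}\le1+\frac{\kl(q^T,q^t)}{q^T}\le1+\frac{\kl(q^T,q^t)}{\lambda m}.
\]
This proves the claim. Integrate~\eqref{eq:pointwise} with $\lambda=\lambda_t=b_t/(t+\kappa-1)\ge\theta$ and multiply by $b_t$. The last term becomes $(t+\kappa-1)K_t$. For the other terms, $\int_0^n\log(n/v)\,dv=n$ gives
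\begin{align*}
\sum_{t=1}^{T-1}b_t\Big(1+\log\frac{\lambda_t}\theta\Big)
&=\kappa^2(2+\log n)+\kappa\sum_{t=2}^{T-1}\Big(2+\log\frac n{t+\kappa-1}\Big)\\
&\le\kappa^2(1+n)+3\kappa n\ \le\ 3\kappa^2n .
\end{align*}
Combining this with~\eqref{eq:envelope} and~\eqref{eq:decay},
\begin{equation}\label{eq:above}
\sum_{t=1}^{T-1}a_t\langle s^t,y_{t+1}-y_t\rangle\le5\kappa^2nW+\sum_{t=1}^{T-1}(t+\kappa-1)K_t .
\end{equation}

\emph{Step 3: growth below the level.}
Partition the positive integers into consecutive blocks $I=\{k,\dots,k+\lfloor k/\kappa\rfloor\}$, starting from $k=1$. Fix a block and $t\in I$ with $t<T$. Put $\Sigma_t=\sum_{i=k-1}^{t-1}s^i$. For $k-1\le i\le t-1$, the weight of $s^i$ in $q^t$ is
\[
\gamma_i\exp\Big(-\sum_{j=i+1}^{t-1}c_j\Big)\ge\gamma_t\,e^{-(t-k)\kappa/k}\ge\gamma_t/e .
\]
Hence $q^t\ge(\gamma_t/e)\Sigma_t\ge\theta\Sigma_t$.

If $x_{t+1}>x_t$ at a point, then $q^t<\theta m$ there, and so $\Sigma_t<m$. Moreover,
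\[
(x_{t+1}-x_t)_+\le\log\Big(1+\frac{\gamma_ts^t}{q^t}\Big)\le\log\Big(1+\frac{e\,s^t}{\Sigma_t}\Big)\le\log(1+e)+\log_+\frac{s^t}{\max_{k-1\le i<t}s^i}.
\]
At each point, the sum of $s^t$ over those $t$ in the block with $\Sigma_t<m$ is at most $2m$, because it is at most $\Sigma_t+s^t$ for the last such $t$. Applying the definition of $\Lambda_T$ to the sequence $s^{k-1},s^k,\dots$, we obtain
\[
\sum_{t\in I,\ t<T}\langle s^t,(x_{t+1}-x_t)_+\rangle\le2\log(1+e)\,W+\Lambda_T\le4\Lambda_T .
\]
Since $k<\kappa|I|$, every $t\in I$ satisfies $t+\kappa-1\le k+|I|+\kappa-2\le2\kappa|I|$. Thus $a_t\le2\kappa^2|I|$. The blocks that meet $\{1,\dots,T-1\}$ have total length at most $(T-1)(1+1/\kappa)\le3n/2$. Therefore
\begin{equation}\label{eq:below}
\sum_{t=1}^{T-1}a_t\langle s^t,x_{t+1}-x_t\rangle\le12\kappa^2n\Lambda_T .
\end{equation}

\emph{Step 4: conclusion.}
Insert~\eqref{eq:above} and~\eqref{eq:below} into~\eqref{eq:sum}. The terms $K_t$ cancel. Using $W\le\Lambda_T$ and $n\ge3$,
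\[
\eps_T\le\frac{35\kappa^2\Lambda_T}{n-1}+\frac{2(\kappa-1)(\kappa-2)\,\eps_0}{n(n-1)}.
\]
The theorem follows from $n-1\ge T$ and $\kappa=2/\delta$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

Divide $\sfA=[0,n)$ into unit cells $J_1,\dots,J_n$, and take the atoms $s_j=\epsilon+(1-n\epsilon)\mathbf 1_{J_j}$ on $\sfA$. Let $p$ equal $\sqrt\epsilon$ on $J_2,\dots,J_n$, and $1-(n-1)\sqrt\epsilon\ge1/2$ on $J_1$. Then $p\in\conv(\cA)$. The oracle selects a cell on which $q^t/p$ is smallest, and the weight of $s^i$ in $q^t$ is $2(i+1)/(t(t+1))$.

Start from $q^0=s_1$. At $t=0$ the oracle selects a cell other than $J_1$. At $t=1$ it selects $J_1$, where the ratio is at most $2\epsilon<\sqrt\epsilon$. For $2\le t<n$, the ratio on a previously selected cell is at least $1/(t(t+1))>\sqrt\epsilon$, so the oracle selects a new cell.

The weight of $s_1$ in $q^n$ is therefore $4/(n(n+1))\le1/3$. The set $E=\sfA\setminus J_1$ has $q^n(E)\ge1/2$ and $p(E)\le n\sqrt\epsilon\le\epsilon^{1/4}$. By data processing,
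\[
\eps_n\ge q^n(E)\log\frac1{p(E)}-\log2\ge\frac18\log\frac1\epsilon-1 .
\]
This is the claim, since $M\cL(\sfA)=T=n$. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}

\emph{Estimates for two atoms.}
For $\lambda\ge1$, convexity gives $\mu+(\sfA-\mu)/\lambda\subseteq\sfA$. A change of variables yields the first inequality below, and differentiating it at $\lambda=1$ yields the second:
\begin{equation}\label{eq:doubling}
Z(\mu,\lambda\tau)\le\lambda^dZ(\mu,\tau),\qquad \E_{s_{\mu,\tau}}|z-\mu|^2\le d\tau^2 .
\end{equation}
Let $s=s_{\mu,\tau}$ and $s'=s_{\mu',\tau'}$ have normalizers $Z$ and $Z'$. We have $Z/Z'\ge\E_{s'}e^{-|z-\mu|^2/(2\tau^2)}$. By Jensen's inequality and the definition of the atoms,
\begin{equation}\label{eq:ratio}
\log\frac{Z'}Z\le\frac{\E_{s'}|z-\mu|^2}{2\tau^2},\qquad
\log\frac{s(z)}{s'(z)}\le\log\frac{Z'}Z+\frac{|z-\mu'|^2}{2\tau'^2}.
\end{equation}
Under the hypotheses, every atom has $\E_s|z-\mu|^2\le dD^2$. Hence, for any two atoms,
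\begin{equation}\label{eq:far}
\int s\log_+(s/s')\le2(d+1)\rho^2 .
\end{equation}
If $\tau,\tau'\in[b,2b)$ and $|\mu-\mu'|\le rb$, then~\eqref{eq:doubling} and~\eqref{eq:ratio} give
\begin{equation}\label{eq:near}
\log(Z'/Z)\le4d+r^2,\qquad\int s\log_+(s/s')\le8d+2r^2 .
\end{equation}

\emph{Splitting by width.}
Fix a finite sequence of atoms. Sort those with $\tau\le D$ into classes $\tau\in[b,2b)$, where $b=2^j\sigma\le D$ and $j\geq0$. Those with $\tau>D$ form one more class. There are at most $2+\log_2\rho$ classes. By~\eqref{eq:far}, their first atoms have total novelty at most $C_d\rho^2\log\rho$. We bound the novelty of every other atom using only earlier atoms of its own class.

The class $\tau>D$ occurs only if $\diam(\sfA)\le D$. Its atoms lie between $e^{-1/2}/\cL(\sfA)$ and $e^{1/2}/\cL(\sfA)$. By~\eqref{eq:cell}, its remaining novelty is at most $e^{1/2}$.

Now fix a class $[b,2b)$. A volume comparison shows that, for $0<a\le D$, a set of diameter at most $D$ contains at most $(3D/a)^d$ points at mutual distances at least $a$. Using a maximal $b$-separated set of means, divide the class into at most $(3D/b)^d$ cells, so that means in the same cell are within $2b$ of each other. Call the first atom of each cell its \emph{leader}.

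\emph{Leaders.}
For each leader $i$ after the first, let $r_ib\le D$ be the distance from its mean to the nearest mean of an earlier leader. Its novelty is at most $8d+2r_i^2$, by~\eqref{eq:near}. The leaders with $r_i>r$ have $rb$-separated means, so there are at most $(3D/(rb))^d$ of them when $1\le r\le D/b$. Since $r_i^2\le1+\int_1^{D/b}2r\,\mathbf 1\{r_i>r\}\,dr$, their total novelty is at most
\[
C_d\Big(\frac Db\Big)^d\Big(1+\int_1^{D/b}r^{1-d}\,dr\Big)\le C_d\Big[\Big(\frac Db\Big)^d+\Big(\frac Db\Big)^2\log\rho\Big].
\]

\emph{Other atoms.}
Let $s'$ be the leader of a cell and put $w=|z-\mu'|^2/b^2$. Every atom $s$ of the cell has $|z-\mu|^2/b^2\ge w/2-4$. By~\eqref{eq:ratio} and~\eqref{eq:near} with $r=2$,
\[
\log(s/s')\le4d+4+w/2,\qquad s\le e^{4d+5}\,e^{-w/16}/Z' .
\]
The pointwise maximum over the cell obeys the same bounds. By~\eqref{eq:cell} and~\eqref{eq:doubling}, the atoms after the leader have total novelty at most
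\[
\frac{C_d}{Z'}\int_\sfA(1+w)e^{-w/16}\le\frac{C_d}{Z'}\int_\sfA e^{-w/32}=C_d\frac{Z(\mu',4b)}{Z(\mu',\tau')}\le4^dC_d .
\]
All cells of the class together contribute at most $C_d(D/b)^d$.

Summing the geometric series over $b=2^j\sigma$ gives $\Lambda_T\le C_d(\rho^d+\rho^2\log\rho)$. The rate follows from Theorem~\ref{thm:main}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Rescale so that $\sigma=1$ and $\sfA=[0,a]^d$, where $a=\rho/\sqrt d$. Let $F=\{z\in\sfA:z_1\ge a/2\}$ and $r=2\sqrt d$. Choose $N\ge c_d\rho^d$ disjoint open balls $B'_j\subset F$ of radius $192r$, with centers $x_j$. Let $B_j$ be the concentric open ball of radius $r$. We use four facts.
\begin{enumerate}
\item[(i)] $s_{x_j,1}(B_j)\ge3/4$, by~\eqref{eq:doubling} and Markov's inequality.
\item[(ii)] If the mean $\mu$ of an atom $s$ lies outside $B'_j$, then $s(B_j)\le s(B'_j)/96$. To see this, translate $B_j$ toward $\mu$ by $0,2r,\dots,190r$. These $96$ translates are disjoint and lie in $B_j'$, and no point moves farther from $\mu$.
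\item[(iii)] If the mean of $s$ lies in $F$, then $s(F)\ge1/2$, by reflection in the hyperplane $z_1=a/2$.
\item[(iv)] $s_{0,1}(F)\le e^{-a^2/8}$, because $e^{-(v+a/2)^2/2}\le e^{-a^2/8}e^{-v^2/2}$ for $v\ge0$.
\end{enumerate}
For $\beta\in(0,1]$ consider the target
\[
p=(1-\beta)\,s_{0,1}+\frac\beta N\sum_{j=1}^Ns_{x_j,1}.
\]
By (i), a union $E$ of at least $N/2$ of the balls $B_j$ has $p(E)\ge3\beta/8$. By data processing, every density $q$ and every measurable set $S$ satisfy
\begin{equation}\label{eq:test}
\dkl(q\|p)\ge\big(\sqrt{q(S)}-\sqrt{p(S)}\big)^2 .
\end{equation}

\emph{(a)} Take $\beta=1$, and let $q$ have at most $N/2$ atoms. Let $E$ be the union of those $B_j$ for which $B'_j$ contains none of their means. Then $p(E)\ge3/8$, and $q(E)\le1/96$ by (ii). Now~\eqref{eq:test} gives $\dkl(q\|p)\ge1/4$.

\emph{(b)} The iterate $q^T$ has at most $T$ atoms, so (a) covers $T\le N/2$. Let $T>N/2$. Since $d\ge3$, Theorem~\ref{thm:gauss} provides a constant $C_1$, depending only on $d$, such that $\dkl(q^t\|p)\le C_1N/t$ for all $t\ge2$ and all $\beta$. Fix $\eta\in(0,1/13)$, depending only on $d$, with
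\[
\frac{169(C_1+2)}{\log(1/\eta)}\le\frac1{32}.
\]
Take $\rho$ so large that $\eta N\ge2$. Set $\beta=\eta N/T<1$ and $t=\lceil12\eta T\rceil$. Then $12\le t\le13\eta T<T$. Also $\beta\ge1/T\ge e^{-a^2/8}$, so (iv) gives $p(F)\le2\beta$.

Suppose that $\dkl(q^T\|p)\le\beta/16$. Then $q^T(F)\le3\beta$ by~\eqref{eq:test}. Write
\[
q^T=\frac{t(t+1)}{T(T+1)}\,q^t+\sum_{i=t}^{T-1}w_is^i,\qquad w_i=\frac{2(i+1)}{T(T+1)}\ge\frac t{T^2}\ge\frac{12\beta}N .
\]
By (iii), at most $N/2$ of the atoms $s^t,\dots,s^{T-1}$ have their means in $F$. Let $E$ be the union of those $B_j$ for which $B'_j$ contains none of these means. Then $p(E)\ge3\beta/8$. By (ii), the sum over $i\ge t$ gives $E$ mass at most $q^T(F)/96\le\beta/32$.

For the first term we use the Donsker--Varadhan inequality, which gives
\[
\lambda\,q^t(F)\le\dkl(q^t\|p)+\log\E_pe^{\lambda\mathbf 1_F}\le\dkl(q^t\|p)+e^\lambda p(F).
\]
With $e^\lambda=\eta^{-2}$, the right side is at most $(C_1+2)\beta/\eta^2$. The weight of $q^t$ in $q^T$ is at most $2t^2/T^2\le338\eta^2$. The first term therefore gives $E$ mass at most $169(C_1+2)\beta/\log(1/\eta)\le\beta/32$.

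Thus $q^T(E)\le\beta/16$, and~\eqref{eq:test} gives $\dkl(q^T\|p)\ge(\sqrt{3/8}-1/4)^2\beta>\beta/16$. This is a contradiction. Hence $\dkl(q^T\|p)>\eta N/(16T)$. \qed

\subsection{Proof of Corollary~\ref{cor:lipschitz}}

Let $v$ be the restriction to $\sfA$ of the convolution of $p$ with $\cN(0,\sigma^2I)$, and let $u=v/\int v$. This is a mixture of the atoms with mixing density proportional to $p(\mu)Z(\mu,\sigma)$. By compactness it is a uniform limit of finite mixtures, so $f^\star\le f(u)$.

Let $G$ be the Lipschitz constant of $\log p$ and let $\xi\sim\cN(0,I)$. Then $v\le p\,\E e^{G\sigma|\xi|}=(1+O(\sigma))p$. Since $p$ is bounded, the convolution puts mass $O(\sigma)$ outside the cube. Hence $u\le(1+O(\sigma))p$ and $f^\star=O(\sigma)$. By Theorem~\ref{thm:gauss}, $\eps_T=O(\sigma^{-d}/T)=O(\sigma)$. \qed

\subsection{Proof of Theorem~\ref{thm:highdim}}

Let $s_\mu=\cN(\mu,I)$ and $p_0=\cN(0,(1+P)I)$. At $z=\mu+\xi$,
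\begin{equation}\label{eq:info}
\log\frac{s_\mu(z)}{p_0(z)}=\Gamma+\frac{|\mu|^2+2\mu\cdot\xi-P|\xi|^2}{2(1+P)} .
\end{equation}

\emph{(a)} We bound $W_T$ by the usual strong converse argument for the Gaussian channel. For $\xi\sim\cN(0,I)$, we have $\Pr(d-|\xi|^2>2\sqrt{dx})\le e^{-x}$ by~\cite[Lemma~1]{lm}, and $\Pr(\mu\cdot\xi>\sqrt{2Pdx})\le e^{-x}$. Outside these events, the fraction in~\eqref{eq:info} is at most
\[
\frac{P\sqrt{dx}+\sqrt{2Pdx}}{1+P}\le(1+\sqrt2)\sqrt{\frac{Pdx}{1+P}}\le4\sqrt{\Gamma x},
\]
because $Pd/(1+P)\le2\Gamma$. Put $\lambda=\exp(\Gamma+4\sqrt{\Gamma x})\le Te^{-x}$. For any $T$ atoms,
\[
\max_is_i\le\lambda p_0+\sum_is_i\mathbf 1\{s_i>\lambda p_0\},
\]
so $W_T\le\lambda+2Te^{-x}\le3Te^{-x}$.

Take $\ell=4Pd+x$. Since $y_+\le e^y$,
\[
\int s_\mu\big(\log(s_\mu/s_{\mu'})-\ell\big)_+\le e^{-\ell}\int\frac{s_\mu^2}{s_{\mu'}}=e^{|\mu-\mu'|^2-\ell}\le e^{-x}.
\]
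Lemma~\ref{lem:novelty} gives $\Lambda_T\le4(1+\ell)Te^{-x}$, and Theorem~\ref{thm:main} gives the claim.

\emph{(b)} The target $p=p_0$ is the mixture of $s_\mu$ over $\mu\sim\cN(0,PI)$. The event $|\mu|^2\le Pd$ has probability at least $1/2$, since the median of a gamma law is below its mean~\cite{cr}. Conditioning on it gives a continuous mixture $u\le2p$ of atoms. Discretizing the mixing law and using dominated convergence shows that $f^\star\le f(u)\le\log2$.

Let $q=\sum_{i=1}^kw_is_{\mu_i}$ satisfy $f(q)\le f^\star+1\le2$. Put $v=\E_q|z|^2/(d(1+P))\in(0,1]$. The inequality $q\ge w_is_{\mu_i}$ and~\eqref{eq:info} give
\[
f(q)\ge\sum_iw_if(s_{\mu_i})-\log k=\Gamma-\frac d2(1-v)-\log k .
\]
A centered isotropic Gaussian maximizes entropy for a given second moment, so
\[
f(q)\ge\frac d2(v-1-\log v)\ge\frac d4(1-v)^2 .
\]
Hence $\frac d2(1-v)\le\sqrt{2d}$, and $\log k\ge\Gamma-\sqrt{2d}-2$. \qed

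\subsection{Proof of Theorem~\ref{thm:line}}

Let $\Delta_t=\eps_t-\eps_{t+1}\ge0$. We may assume $\eps_T>0$. The ratio of any two mixtures lies in $[e^{-\ell},e^\ell]$, so $f$ is differentiable along segments. Optimality of $\gamma_t$ gives $\langle v,\log(q^{t+1}/p)\rangle\ge f(q^{t+1})$ for $v=s^t$ and for $v=q^t$. These two inequalities read
\begin{equation}\label{eq:opt}
g_t\le\Delta_t+r_t,\qquad\dkl(q^t\|q^{t+1})\le\Delta_t .
\end{equation}

For $x>0$,
\[
x\log x-x+1\le(1+\log_+x)(x-1-\log x).
\]
For $x=e^y\ge1$ this is $e^y\ge1+y+y^2/2$. For $x\le1$ it is $\log x\le2(x-1)/(x+1)$. Taking $x=q^{t+1}/q^t$ and integrating against $q^t$ gives $\dkl(q^{t+1}\|q^t)\le(1+\ell)\Delta_t$, by~\eqref{eq:opt}. The equality in~\eqref{eq:step} then yields $\delta\gamma_t\eps_t\le\gamma_tg_t\le(2+\ell)\Delta_t$. Consequently,
\begin{equation}\label{eq:steps}
\sum_{t<T}\frac{\gamma_t}{\eps_t}\le\frac{2+\ell}\delta\sum_{t<T}\Big(\frac1{\eps_{t+1}}-\frac1{\eps_t}\Big)\le\frac{2+\ell}{\delta\eps_T}.
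\end{equation}

Concavity of the logarithm gives $\log(q^{t+1}/q^t)+\ell\gamma_t\ge0$. With $m=\max_{t<T}s^t$, the first inequality in~\eqref{eq:opt} therefore implies
\[
\delta\eps_t\le\Delta_t+\big\langle m,\ \log(q^{t+1}/q^t)+\ell\gamma_t\big\rangle .
\]
Multiply by $\omega_t=1/\eps_t$ and sum over $t<T$. These weights are nondecreasing, so with $\omega_{-1}=0$ we have, pointwise,
\[
\sum_{t<T}\omega_t\log\frac{q^{t+1}}{q^t}=\sum_{t<T}(\omega_t-\omega_{t-1})\log\frac{q^T}{q^t}\le\frac\ell{\eps_T}.
\]
Also $\sum_{t<T}\omega_t\Delta_t\le\eps_0/\eps_T$. Together with~\eqref{eq:steps}, this gives
\[
\delta T\eps_T\le\eps_0+W_T\Big(\ell+\frac{\ell(2+\ell)}\delta\Big)\le\eps_0+\frac{\ell(\ell+3)W_T}\delta ,
\]
which is the claim. \qed

\end{document}
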